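# PRECONDITIONED INVERSE ITERATION WITH RANDOM SHIFTS: GLOBAL CONVERGENCE WITH SOLVES OF FIXED ACCURACY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider the smallest eigenvalue of a symmetric positive definite matrix when linear systems can only be solved with a fixed relative error $\gamma<1$ in the energy norm. The solver may be nonlinear and may change from call to call. Let $\eta>0$ be the cosine of the angle between the initial vector and the wanted eigenvector. A randomized method attains relative accuracy $\varepsilon$, with any fixed probability below one, after $O(\ln(2/\eta)/((1-\gamma)\sqrt{\varepsilon}))$ solves. In contrast, for fixed $\gamma>0$ and large dimension, every deterministic method needs on the order of $\ln^2(1/\eta)$ solves in the worst case over matrices and initial vectors, even with one fixed symmetric positive definite preconditioner. Exact arithmetic is assumed.

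## 1. INTRODUCTION

Let $A\in\mathbf R^{n\times n}$ be symmetric positive definite, with distinct eigenvalues $0<\lambda_1<\lambda_2<\dots$ and Rayleigh quotient $\lambda(x)=(x,Ax)/(x,x)$. Let $x_1$ be a unit eigenvector for $\lambda_1$. For an initial vector $x^{(0)}\ne0$ put

$$\eta=\frac{|(x_1,x^{(0)})|}{|x^{(0)}|}.$$

Inverse iteration requires only $\eta>0$. After $k\ge1$ steps it satisfies

$$\frac{\lambda(x^{(k)})-\lambda_1}{\lambda_1}\le\eta^{-2}\Big(\frac{\lambda_1}{\lambda_2}\Big)^{2k-1}.\tag{1.1}$$

From a random initial vector, the Lanczos method for $A^{-1}$ attains relative accuracy $\varepsilon$ with high probability after $O(\ln n/\sqrt\varepsilon)$ steps, whatever the gap [9]. Both results assume exact solves.

Preconditioned inverse iteration (PINVIT) replaces the exact solve by

$$x'=x-B^{-1}(Ax-\lambda(x)x),\qquad \|I-B^{-1}A\|_A\le\gamma<1,\tag{1.2}$$

with $B$ symmetric positive definite. Neymeyr's theory [12, 13] starts from the fact that the possible values $w=B^{-1}r$ fill the ball

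$$\|w-A^{-1}r\|_A\le\gamma\,\|A^{-1}r\|_A.\tag{1.3}$$

We call any such $w$ a *$\gamma$-solution* of $Aw=r$, and we use the same term for other positive definite matrices. In the short form due to Knyazev and Neymeyr [8], the convergence estimate states that $\lambda(x)<\lambda_2$ implies $\lambda(x')\le\lambda(x)$ and

$$\frac{\lambda(x')-\lambda_1}{\lambda_2-\lambda(x')}\le\Big(\gamma+(1-\gamma)\frac{\lambda_1}{\lambda_2}\Big)^2\,\frac{\lambda(x)-\lambda_1}{\lambda_2-\lambda(x)}.\tag{1.4}$$

Similar estimates hold between any two consecutive eigenvalues, but they do not carry the iteration across an eigenvalue. It is pointed out in [13] that the angle to $x_1$ can increase and that PINVIT can stop at a higher eigenvector. Convergence from a general initial vector is attributed there to rounding errors.

This raises the question whether *any* method that works with $\gamma$-solutions can keep the global guarantees of the exact methods at a comparable number of solves. We show that a randomized method can, and that no deterministic method can.

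A *$\gamma$-solver* is a procedure that returns a $\gamma$-solution of $Aw=r$ for every $r$. Its answer may depend on $A$ and on the whole past of the computation, but not on random numbers that have yet to be drawn. This covers fixed, variable and nonsymmetric preconditioners as well as inner iterations.

**Theorem 1.1.** *There are an absolute constant $C$ and a randomized method with the following properties. Its inputs are $x^{(0)}\neq0$, $\gamma\in[0,1[$, $\varepsilon\in\,]0,1]$ and an integer $m\ge1$. For every symmetric positive definite $A$ and every $\gamma$-solver it uses at most*

$$\frac{Cm}{(1-\gamma)\sqrt\varepsilon}\tag{1.5}$$

*solver calls and products with $A$, and it stores a bounded number of vectors. Its output $x$ satisfies:*

(1) *For every $x^{(0)}$ with $\eta>0$,*
$$\mathbf P\big[\lambda(x)>(1+\varepsilon)\lambda_1\big]\le 2^{-m}\eta^{-1/2}.$$

(2) *If $x^{(0)}$ is uniformly distributed on the unit sphere, this probability is at most $2^{1-m}n^{1/4}$.*

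No gap is assumed and no information on the spectrum is used. For fixed $\gamma$ and a random start the count is $O(\ln n/\sqrt\varepsilon)$, as for the Lanczos method with the exact inverse.

For the converse, a *deterministic method* has access to $A$ and $B$ only through calls $v\mapsto Av$ and $r\mapsto B^{-1}r$. The vectors it submits, and its output $x\neq0$, may be arbitrary functions of $x^{(0)}$ and of the earlier answers.

**Theorem 1.2.** *Let $\gamma\in\,]0,1[$, $1\le k\le N$ and $n\ge2N+4+\sqrt{k\ln(8/\gamma)}$. Consider a deterministic method that makes at most $N$ calls, at most $k$ of them to $B^{-1}$. For every $x^{(0)}\in\mathbf R^n\setminus\{0\}$ there are symmetric positive definite matrices $A,B$ with $\|I-B^{-1}A\|_A\le\gamma$ such that $\lambda_1$ is simple, $\lambda_2>2\lambda_1$,*

$$\eta\ge10^{-5}\,\gamma\,\exp\Big(-5\sqrt{k\ln(8/\gamma)}\Big),\tag{1.6}$$

*and the output satisfies $\lambda(x)>2\lambda_1$.*

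The proofs are given in Sections 3 and 4.

Suppose that a deterministic method as in Theorem 1.2 guarantees $\lambda(x)\le2\lambda_1$ whenever the initial cosine is at least some given $\eta<10^{-5}\gamma$. Then (1.6) forces

$$k>\frac{\ln^2(10^{-5}\gamma/\eta)}{25\ln(8/\gamma)}.$$

In particular, for $\gamma>0$ no deterministic preconditioned eigensolver with a bounded number of calls per step admits an estimate like (1.1). More precisely, the relative error cannot be bounded by $c\,\eta^{-a}\sigma^k$ with $c$, $a$ and $\sigma<1$ depending only on $\gamma$, even if $\lambda_2>2\lambda_1$. This applies to PINVIT, LOBPCG and the Davidson methods alike. The order $\ln^2(1/\eta)$ is sharp, see Section 4.3.

Earlier estimates for solves of fixed accuracy restrict the initial vector. This is true of (1.4), of the accelerated method in [14], and of [1], where $\lambda(x^{(0)})<\lambda_2$ is replaced by an angle condition that depends on $B$. The global results for the inexact power method and inexact shift-and-invert iterations [2, 5, 6, 7] require that, in an initial phase, the errors along $x_1$ be of order $\eta$ or smaller. With a $\gamma$-solver this costs a second factor $\ln(1/\eta)$. Theorem 1.1 removes that factor. Theorem 1.2 shows that no deterministic guarantee in terms of $\eta$ could do so.

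For a fixed symmetric $B$ and a random start there is another route: one can iterate with a fixed symmetric operator that approximates $A^{-1}$ to accuracy $\varepsilon$, as in [15]. This costs a factor $\ln(1/\varepsilon)$ and does not extend to general $\gamma$-solvers.

Two limitations should be stated. The constant $C$ produced by the proof is large, so Theorem 1.1 is a complexity result and not a tuned algorithm. Theorem 1.2 concerns the worst initial vector with a given $\eta$, and makes no claim about uniformly random initial vectors.

Section 2 introduces the random step on which the method is based. Section 3 combines it with a sequence of shifts and derives estimates for eigenvalues and eigenvectors. Section 4 treats deterministic methods. An auxiliary result on linear systems is proved in Appendix A.

## 2. ITERATION WITH SOLVES OF FIXED ACCURACY

Throughout, $\beta=1/50$.

### 2.1. A step with a random shift.

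Let $S$ be symmetric positive definite, with smallest eigenvalue $\nu$ and $Sx_1=\nu x_1$. Denote its Rayleigh quotient by $\lambda_S$ and put $\|r\|_*=(r,S^{-1}r)^{1/2}$. If $w$ approximates $S^{-1}r$ with defect $d=r-Sw$, then

$$(x_1,r)=(x_1,d)+\nu\,(x_1,w).\tag{2.1}$$

So a solver can remove the wanted component from $w$ only by leaving it in $d$. We do not know which of the two vectors contains it, and therefore continue with a random combination of both.

Starting from $r\ne0$, one step reads as follows.

1. Compute a $\beta$-solution $w$ of $Sw=r$ and a $\beta$-solution $y$ of $Sy=w$. Put $t=\|w\|_S/\|y\|_S$.
2. Then draw $\varphi$ uniformly from $[0,2\pi[$ and set

$$r'=\cos\varphi\,(r-Sw)+\sin\varphi\,\beta t\,w.\tag{2.2}$$

The vectors $w$ and $y$ are nonzero, and $r'\ne0$ almost surely.

If $w=B^{-1}r$, then $r'$ is a multiple of $(I-(S-\theta I)B^{-1})r$ with $\theta=\beta t\tan\varphi$. Thus (2.2) applies the *transpose* of the PINVIT iteration matrix, with a Cauchy distributed shift in place of the Rayleigh quotient.

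We measure progress by

$$a(r)=\frac{|(x_1,r)|}{\sqrt\nu\,\|r\|_*}.$$

Since $(x_1,r)^2\le\nu\|r\|_*^2\le|r|^2$, we have $a(r)\le1$ and $a(x^{(0)})\ge\eta$.

**Lemma 2.1.** *One step has the following properties.*

(a) *If $\beta t<\nu$, then $\min\{\lambda_S(w),\lambda_S(y)\}\le51\nu$.*

(b) *If $\beta t\ge\nu$ and $a(r)>0$, then the mean over $\varphi$ satisfies*
$$\mathbf E\,a(r')^{-1/2}\le\tfrac12\,a(r)^{-1/2}.$$

*Proof.* Squaring $\|y-S^{-1}w\|_S\le\beta\|w\|_*$ and using $\|y\|_S\le(1+\beta)\|w\|_*$ gives

$$2(y,w)\ge\|y\|_S^2+(1-\beta^2)\|w\|_*^2\ge\frac{2\|y\|_S^2}{1+\beta}.$$

Together with $(y,w)\le|y|\,|w|$ this yields $(\lambda_S(w)\lambda_S(y))^{1/2}\le(1+\beta)t$, which proves (a).

For (b), note that $\|d\|_*\le\beta\|r\|_*$. From $\|w\|_S\le(1+\beta)\|r\|_*$ and $\|y\|_S\ge(1-\beta)\|w\|_*$ we also get

$$t\,\|w\|_*\le\tfrac{51}{49}\|r\|_*.\tag{2.3}$$

Hence, for every $\varphi$,

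$$\|r'\|_*\le\beta\sqrt{1+(51/49)^2}\;\|r\|_*\le\tfrac32\beta\|r\|_*.$$

Put $R=\big((x_1,d)^2+(x_1,\beta tw)^2\big)^{1/2}$. Since $\nu\le\beta t$, identity (2.1) gives $|(x_1,r)|\le\sqrt2R$. Moreover $(x_1,r')=R\cos(\varphi-\psi)$, where $\psi$ is determined before $\varphi$ is drawn. Therefore

$$a(r')\ge\frac{|\cos(\varphi-\psi)|}{\frac32\sqrt2\,\beta}\,a(r)\ge16\,|\cos(\varphi-\psi)|\,a(r).$$

Finally, $\sin s\ge2s/\pi$ on $[0,\pi/2]$ implies $\mathbf E|\cos(\varphi-\psi)|^{-1/2}\le2$. □

A *search of length $m$* consists of $m$ such steps, starting from $r_0=x^{(0)}$. Among the $2m$ vectors $w,y$ it returns one with the least Rayleigh quotient. It is *successful* if this quotient is at most $51\nu$.

**Lemma 2.2.** *If $\eta>0$, a search of length $m$ fails with probability at most $2^{-m}\eta^{-1/2}$.*

*Proof.* Let $\Omega_j$ be the event that $\beta t\ge\nu$ in each of the first $j$ steps. Put $Y_j=a(r_j)^{-1/2}$ on $\Omega_j$ and $Y_j=0$ elsewhere.

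Whether $\beta t\ge\nu$ holds in a step is decided before the angle of that step is drawn. We may therefore condition on everything that precedes this angle, and Lemma 2.1(b) gives $\mathbf EY_{j+1}\le\frac12\mathbf EY_j$. Since $a\le1$,

$$\mathbf P[\Omega_m]\le\mathbf EY_m\le2^{-m}\eta^{-1/2}.$$

Outside $\Omega_m$ the search is successful by Lemma 2.1(a). □

### 2.2. Shifted linear systems.

The search will be applied to $S=A-sI$ with $0\le s<\lambda_1$. Then

$$(1-s/\lambda_1)A\le S\le A.\tag{2.4}$$

We have to produce $\beta$-solutions for $S$ from a $\gamma$-solver for $A$ without losing a logarithmic factor.

**Lemma 2.3.** *Let $S$ be symmetric with $gA\le S\le A$ for a known $g\in\,]0,1]$. A $\beta$-solution of $Su=b$ can be computed deterministically with at most $100/((1-\gamma)\sqrt g)$ calls of a $\gamma$-solver for $A$. This requires a bounded number of stored vectors, and a bounded number of products with $A$ and $S$ per call.*

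The proof is given in Appendix A.

## 3. GLOBAL CONVERGENCE ESTIMATES

### 3.1. The estimate for the Rayleigh quotient.

A successful search determines $\lambda_1-s$ up to the factor 51. We use this to shrink an enclosure of $\lambda_1$. Moving a shift geometrically towards the wanted eigenvalue is a device of [5]. Here the costs of the stages form a geometric series, so their number does not enter the final bound.

*Proof of Theorem 1.1.* Let $q=203/204$, and let $J\ge1$ be the least integer with $q^J\le\varepsilon/51$. The method has stages $j=-1,0,\dots,J-1$. Stage $j$ runs a search of length $m+J-j$ for $S=A-s_jI$, always starting from $x^{(0)}$. Its linear systems are solved by Lemma 2.3 with $g_j=q^j/204$.

In stage $-1$ take $s_{-1}=0$ and call the result $x$. Put $h_0=\lambda(x)$, $\ell_0=h_0/51$ and $h_j=q^jh_0$.

In stage $j\ge0$ take $s_j=\ell_j-h_j/204$, call the result $y$, and update as follows:

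- If $\lambda(y)\le\ell_j+h_j/2$, replace $x$ by $y$ and put $\ell_{j+1}=\ell_j$.
- Otherwise keep $x$ and put $\ell_{j+1}=\ell_j+h_j/204$.

The output is the final $x$. If an operation becomes undefined after a failed search, the method stops and returns the current $x$.

We claim that, as long as all searches have been successful, the enclosure

$$\ell_j\le\lambda_1\le\lambda(x)\le\ell_j+h_j\tag{3.1}$$

holds after stage $j-1$. For $j=0$ this follows from $\lambda_1\le h_0\le51\lambda_1$.

Assume (3.1) for some $j<J$. Then $s_j\ge\ell_0-h_0/204>0$ and

$$1-\frac{s_j}{\lambda_1}\ge\frac{h_j}{204\lambda_1}\ge g_j.$$

By (2.4), Lemmas 2.2 and 2.3 apply to stage $j$. In the first case of the update, (3.1) is preserved because $q\ge1/2$. In the second case a successful search gives

$$\lambda_1\ge s_j+\frac{\lambda(y)-s_j}{51}\ge s_j+\frac{h_j}{102}=\ell_{j+1},$$

while $\ell_{j+1}+h_{j+1}=\ell_j+h_j$. This proves the claim. So if all searches succeed, then

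$$\lambda(x)-\lambda_1\le h_J\le\varepsilon\lambda_1.$$

Apply Lemma 2.2 conditionally on the preceding stages. The probability that the first failure occurs in stage $j$ is then at most $2^{-m-(J-j)}\eta^{-1/2}$. Summation over $j$ proves (1).

To count the calls, write $i=J-j$. Since $q^{J-1}>\varepsilon/51$, we have $g_j>q^{1-i}\varepsilon/102^2$. The number of solver calls is therefore at most

$$\frac{100\cdot102}{(1-\gamma)\sqrt\varepsilon}\sum_{i\ge1}2(m+i)\,q^{(i-1)/2}.$$

The sum is bounded by an absolute constant times $m$, which gives (1.5).

For (2), write $x^{(0)}=z/|z|$ with $z$ a standard Gaussian vector. Then $|(x_1,z)|=\eta|z|$, and $\eta$ is independent of $|z|$. Jensen's inequality gives $\mathbf E|z|^{-1/2}\ge n^{-1/4}$. Hence

$$\mathbf E\,\eta^{-1/2}\le n^{1/4}\,\mathbf E|(x_1,z)|^{-1/2}=n^{1/4}\,\frac{\Gamma(1/4)}{2^{1/4}\sqrt\pi}\le2n^{1/4}.$$

Averaging (1) over $x^{(0)}$ completes the proof. □

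### 3.2. Eigenvector approximations.

In the presence of a gap, Theorem 1.1 provides the starting point that (1.4) requires.

**Corollary 3.1.** *Let $\eta>0$, let a number $g$ with $0<g\le1-\lambda_1/\lambda_2$ be known, and let $\varepsilon\in\,]0,1]$. With probability at least $1-2^{-m}\eta^{-1/2}$, a vector whose angle $\chi$ to the eigenspace of $\lambda_1$ satisfies $\tan\chi\le\varepsilon$ is obtained after*

$$O\Big(\frac{m+\ln(1/\varepsilon)}{(1-\gamma)\sqrt g}\Big)$$

*calls of a $\gamma$-solver.*

*Proof.* Apply Theorem 1.1 with accuracy $g/2$. In case of success, the ratio $\Delta(x)=(\lambda(x)-\lambda_1)/(\lambda_2-\lambda(x))$ lies in $[0,1]$.

The shift $s=(1-g)\lambda(x)$ satisfies $(1-g)\lambda_1\le s\le(1-g/2)\lambda_1$. So Lemma 2.3 applies to $S=A-sI$ with parameter $g/2$, and $(\lambda_1-s)/(\lambda_2-s)\le1/2$.

Run PINVIT for $S$ with $\beta$-solutions. Each of these is produced by some admissible preconditioner [12, Lemma 2.3]. By (1.4), every step multiplies $\Delta$ by at most $0.51^2$. Finally, $\lambda(x)\ge\lambda_1\cos^2\chi+\lambda_2\sin^2\chi$ gives $\tan^2\chi\le\Delta(x)$. □

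## 4. A LOWER BOUND FOR DETERMINISTIC METHODS

The proof of Theorem 1.2 has two parts. If the vectors seen by a method do not approximate $(A-\theta I)^{-1}x^{(0)}$ to accuracy about $\eta$, then an eigenvalue can be hidden at $\theta$. A volume argument shows that such accuracy for all $\theta$ in an interval takes on the order of $\ln^2(1/\eta)$ applications of the preconditioner. Constructing the matrices while the method runs is the resisting oracle technique, cf. [10].

### 4.1. A volume estimate.

Fix vectors $u_1,\dots,u_p$, with span $U$, in a space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a subspace $K$ put

$$\operatorname{vol}(K)=\prod_{i=1}^p\operatorname{dist}\big(u_i,\;K+\operatorname{span}\{u_1,\dots,u_{i-1}\}\big).$$

**Lemma 4.1.**

(a) *For some $i$ we have $\operatorname{dist}(u_i,K)\ge\operatorname{vol}(K)^{1/p}$.*

(b) *If $f$ is a unit vector orthogonal to $K+U$, and $w\neq0$, then*
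$$\operatorname{vol}(K+\operatorname{span}\{w\})\ge\frac{|\langle f,w\rangle|}{\|w\|}\operatorname{vol}(K).$$

*Proof.* The $i$-th factor of $\operatorname{vol}(K)$ is at most $\operatorname{dist}(u_i,K)$, which gives (a).

For (b), project $w,u_1,\dots,u_p$ onto $K^\perp$. Compute the volume they span once with $w$ first and once with $w$ last. This gives

$$\operatorname{dist}(w,K)\operatorname{vol}(K+\operatorname{span}\{w\})=\operatorname{vol}(K)\operatorname{dist}(w,K+U).$$

Now use $\operatorname{dist}(w,K)\le\|w\|$ and $\operatorname{dist}(w,K+U)\ge|\langle f,w\rangle|$. □

We apply this to the following data in $\mathbf R^{p+1}$:

$$D=\operatorname{diag}(a_0,\dots,a_p),\qquad a_j=2+\frac jp,\qquad x^{(0)}=\frac{(1,\dots,1)^T}{\sqrt{p+1}},$$

$$\theta_i=\frac14+\frac{i}{4p},\qquad u_i=(D-\theta_iI)^{-1}x^{(0)},\qquad i=1,\dots,p.\tag{4.1}$$

**Lemma 4.2.** *In the inner product $(v,w)_D=(v,Dw)$ we have $\operatorname{vol}(\operatorname{span}\{x^{(0)}\})\ge e^{-6p^2}$.*

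*Proof.* Since $D\ge I$, it suffices to use Euclidean distances. Their product is $|\det(x^{(0)},u_1,\dots,u_p)|$. By the Cauchy–Vandermonde formula this equals

$$(p+1)^{-(p+1)/2}\;\frac{\prod_{j<j'}(a_{j'}-a_j)\,\prod_{i<i'}(\theta_{i'}-\theta_i)}{\prod_{i,j}(a_j-\theta_i)}.$$

The first factor is at least $e^{-p^2}$. As $l!/p^l\ge e^{-p}$ for all $l$, the two products in the numerator are at least $e^{-p^2}$ and $(2e)^{-p^2}$. The denominator is at most $3^{p(p+1)}\le9^{p^2}$. The assertion follows from $18e^3<e^6$. □

### 4.2. Hiding an eigenvalue.

*Proof of Theorem 1.2.* We may assume $|x^{(0)}|=1$. Put

$$X=k\ln\frac8\gamma,\qquad p=\Big\lceil\sqrt{X/6}\,\Big\rceil,\qquad\varrho=\tfrac12e^{-6-5\sqrt X},\qquad\delta=\frac{\gamma\varrho}9 .$$

*Step 1: The auxiliary space.* The answers are computed in a space $H$, initially $\mathbf R^{p+1}$ with the data (4.1). Besides $D$ it carries a symmetric matrix $F$ and a matrix $G$, both initially zero. Put

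$$A_0=D+F,\qquad T=(I-G-G^*)D^{-1},$$

where $G^*$ is the adjoint with respect to $(\cdot,\cdot)_D$. Both $A_0$ and $T$ are symmetric.

To *add a coordinate of weight $d$* means to enlarge $H$ by one dimension, append $d$ to the diagonal of $D$, and pad $F$, $G$ and all earlier vectors with zeros. All weights will be at least 2. Volumes and distances refer to $(\cdot,\cdot)_D$.

Let $K\subset H$ be the span of $x^{(0)}$ and of all questions and answers so far. We maintain a Euclidean isometry between $K$ and the corresponding subspace of $\mathbf R^n$.

If the method submits a vector with a nonzero component orthogonal to that subspace, we identify the direction of this component with a new coordinate of weight 2 and add it to $K$. By Lemma 4.1(b), this does not decrease $\operatorname{vol}(K)$. The output is treated in the same way. If an answer lies outside $K$, we extend the isometry arbitrarily.

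*Step 2: The answers.* Suppose the method asks for $Av$. Let $Z$ be the span of the earlier questions of this kind. If $v\in Z$, the answer $A_0v$ already lies in $K$.

Otherwise take a Euclidean unit vector $z\in Z+\operatorname{span}\{v\}$ orthogonal to $Z$. Add a coordinate of weight $L^4$ with Euclidean unit vector $f$, add $L(zf^T+fz^T)$ to $F$, and answer $A_0v$. This leaves $A_0$ unchanged on $Z$.

The new component of the answer is $L(z,v)\ne0$, and its other components do not depend on $L$. By Lemma 4.1(b) we can choose $L\ge N/\delta$ so large that $\operatorname{vol}(K)$ is multiplied by at least $2^{-1/N}$. The added term changes $D^{-1/2}FD^{-1/2}$ by at most $1/L$ in norm. So at all times

$$\|D^{-1/2}FD^{-1/2}\|\le\delta.\tag{4.2}$$

Suppose next that the method asks for $B^{-1}r$. Let $Q$ be the span of the vectors $D^{-1}r'$ for the earlier questions $r'$ of this kind. If $D^{-1}r\in Q$, the answer $Tr$ already lies in $K$.

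Otherwise take a $D$-unit vector $u\in Q+\operatorname{span}\{D^{-1}r\}$ that is $D$-orthogonal to $Q$. Add a coordinate of weight 2 with $D$-unit vector $f$, add the map $\frac\gamma6f\,(u,\cdot)_D$ to $G$, and answer $Tr$. This leaves $G+G^*$ unchanged on $Q$, so the earlier answers remain valid.

The vectors $u$ of the different calls are $D$-orthonormal, and so are the vectors $f$. Hence at all times

$$\|G\|_D\le\gamma/6.\tag{4.3}$$

Modulo earlier answers, $Tr$ is a nonzero multiple of $w=(I-G-G^*)u$. Here $|(f,w)_D|=\gamma/6$ and $\|w\|_D\le4/3$. By Lemma 4.1(b), the call multiplies $\operatorname{vol}(K)$ by at least $\gamma/8$.

When the method stops, Lemma 4.2 therefore gives $\operatorname{vol}(K)\ge\frac12e^{-6p^2-X}$. Since $6p+X/p\le6+5\sqrt X$, Lemma 4.1(a) provides an index $i$ with

$$\operatorname{dist}(u_i,K)\ge\varrho.\tag{4.4}$$

*Step 3: The hidden eigenvector.* Put $\theta=\theta_i\in\,]\frac14,\frac12]$ and $\tau=\gamma/12$. By (4.4) there is a $D$-unit vector $\xi$, $D$-orthogonal to $K$, with $(\xi,u_i)_D\ge\varrho$. Define

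$$c=\tau D\xi,\qquad h=(A_0-\theta I)^{-1}c.$$

Then $c$ is orthogonal to $K$ in the Euclidean sense, and $\|c\|_{D^{-1}}=\tau$.

From $D\ge2I$ and (4.2) we get $A_0-\theta I\ge D/2$, and likewise $D-\theta I\ge D/2$. Consequently

$$\|h\|_D\le2\tau,\qquad 0\le(c,h)\le2\tau^2,\qquad\|u_i\|_D\le2.$$

On $H\oplus\mathbf R$ set

$$A=\begin{pmatrix}A_0&-c\\-c^T&\theta+(c,h)\end{pmatrix},\qquad B^{-1}=\begin{pmatrix}T&0\\0&\theta^{-1}\end{pmatrix}.$$

Since $c\perp K$, these matrices reproduce every answer that was given.

With $\tilde D=\operatorname{diag}(D,\theta)$, the bounds (4.2) and (4.3) yield

$$\|\tilde D^{-1/2}A\tilde D^{-1/2}-I\|\le\delta+2\tau+8\tau^2\le\frac\gamma3,\qquad\|\tilde D^{1/2}B^{-1}\tilde D^{1/2}-I\|\le\frac\gamma3.$$

So $A$ and $B$ are positive definite, and the eigenvalues of $B^{-1}A$ lie between $(1-\gamma/3)^2$ and $(1+\gamma/3)^2$. Hence $\|I-B^{-1}A\|_A\le\gamma$.

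The vector $(h^T,1)^T$ is an eigenvector of $A$ with eigenvalue $\theta$. Since $A_0>I$, interlacing shows that all other eigenvalues exceed 1. Thus $\lambda_1=\theta$ is simple and $\lambda_2>2\lambda_1$. The output lies in $H$, so its Rayleigh quotient also exceeds $1\ge2\lambda_1$.

It remains to estimate $\eta$. We have

$$\|(A_0-\theta I)^{-1}x^{(0)}-u_i\|_D=\|(A_0-\theta I)^{-1}Fu_i\|_D\le4\delta\le\varrho/2.$$

Therefore

$$(h,x^{(0)})=\tau\big(\xi,(A_0-\theta I)^{-1}x^{(0)}\big)_D\ge\tau\varrho/2.$$

As $|h|\le1$, it follows that

$$\eta=\frac{(h,x^{(0)})}{\sqrt{1+|h|^2}}\ge\frac{\tau\varrho}3=\frac{\gamma}{72e^6}\,e^{-5\sqrt X},$$

which implies (1.6).

At most $p+2N+3\le n$ coordinates have been used. Pad $A$ and $B$ with diagonal entries 2 up to dimension $n$, and extend the isometry to an orthogonal transformation. On the transformed matrices the deterministic method asks the same questions and returns the same output. □

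### 4.3. Sharpness of the lower bound.

Suppose that a lower bound $\eta>0$ for the initial cosine is known. In the step of Section 2.1, fix $\varphi=\pi/2$ and compute $w$ with relative error at most $\min\{\beta,\eta/2\}$. By iterative refinement this takes $O(\ln(2/\eta))$ $\beta$-solutions.

If $a(r)\ge\eta$ and $\beta t\ge\nu$, then (2.1) and (2.3) give

$$a(r')=a(w)\ge\frac{a(r)}2\,\frac{\|r\|_*}{\nu\|w\|_*}\ge24\,a(r).$$

Since $a\le1$, this search succeeds after $O(\ln(2/\eta))$ steps. Inserted into Section 3.1, it yields a deterministic method with $O(\ln^2(2/\eta)/((1-\gamma)\sqrt\varepsilon))$ calls. For fixed $\gamma>0$ and fixed $\varepsilon$, the order $\ln^2(1/\eta)$ in Theorem 1.2 is therefore exact.

## 5. CONCLUSION

The theory of [12, 13] shows that solves of fixed accuracy suffice once the Rayleigh quotient is below $\lambda_2$. By Theorem 1.1 they suffice, with high probability, from every initial vector that is not orthogonal to $x_1$. From a random start their number has, for fixed $\gamma$, the order known for the Lanczos method with exact solves.

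The method keeps the defect of each solve and mixes it into the next right-hand side with a random weight. By Theorem 1.2, a guarantee of this order in terms of the initial angle is impossible without randomization.

Two questions remain open. One is whether the random step can be built into a method such as LOBPCG with a small constant. The other is whether, for general $\gamma$-solvers, a random initial vector alone can replace the random shifts.

## APPENDIX A. ACCELERATED SOLUTION OF THE SHIFTED SYSTEMS

We use Nesterov's method [11] in the $A$-inner product. The right-hand sides of the inner systems are updated exactly, so the errors of the solver do not accumulate. This is a form of error feedback, cf. [4]. A randomized way of removing logarithmic factors from accelerated inner-outer iterations is given in [3].

*Proof of Lemma 2.3.* Iterative refinement with $\lceil4/(1-\gamma)\rceil\le5/(1-\gamma)$ solver calls gives a $\beta$-solution for $A$, because $e^{-4}<\beta$. It suffices to show that $\lceil19/\sqrt g\,\rceil\le20/\sqrt g$ such solutions are enough.

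Put $\delta=\sqrt g/2$ and $\mu=(1-\delta)/(1+\delta)$. Starting from $u_0=u_{-1}=f_0=f_{-1}=0$, compute

$$\begin{aligned}v_k&=u_k+\mu(u_k-u_{k-1}),\\ f_{k+1}&=f_k+\mu(f_k-f_{k-1})-\tfrac12(Sv_k-b),\\ u_{k+1}&=v_k+w_k,\end{aligned}$$

where $w_k$ is a $\beta$-solution of $Aw=f_{k+1}-Av_k$.

In this proof $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the $A$-inner product and its norm. The operator $H=\frac12A^{-1}S$ is self-adjoint, with spectrum in $[\delta^2,\frac12]$. Write $H[v]=\langle v,Hv\rangle=\frac12\|v\|_S^2$. Let $u^*=S^{-1}b$ and define

$$e_k=A^{-1}f_k-u^*,\qquad y_k=e_k+\mu(e_k-e_{k-1}),\qquad z_k=e_k-(1-\delta)e_{k-1},$$

$$d_k=A^{-1}f_k-u_k,\qquad\xi_k=d_k+\mu(d_k-d_{k-1}).$$

Then $v_k-u^*=y_k-\xi_k$, and therefore

$$e_{k+1}=y_k-Hy_k+H\xi_k,\qquad\|d_{k+1}\|\le\beta\,\|(I+H)\xi_k-Hy_k\|.\tag{A.1}$$

We estimate $V_k=H[e_k]+\|z_k\|^2$, omitting the index $k$. Without the term $H\xi$, the next vectors would be

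$$e^+=y-Hy,\qquad z^+=y-(1-\delta)e-Hy.$$

The identity $y-(1-\delta)e=(1-\delta)z+\delta^2y$ and convexity give

$$\|y-(1-\delta)e\|^2\le(1-\delta)\|z\|^2+\delta H[y].$$

Also $H[e^+]\le H[y]-\frac32\|Hy\|^2$. Expanding $\|z^+\|^2$ and adding, we find

$$H[e^+]+\|z^+\|^2\le(1-\delta)\big(V_k-H[y-e]\big)-\tfrac12\|Hy\|^2.\tag{A.2}$$

The true step adds $H\xi$ to both $e^+$ and $z^+$. We have

$$He^++z^+=(1-\delta)(y-e)+(\delta I-H^2)y,\qquad\|\delta I-H^2\|\le\tfrac12.$$

So the left side of (A.2) increases by at most

$$2(1-\delta)\|\xi\|\,H[y-e]^{1/2}+\|\xi\|\,\|Hy\|+\|\xi\|^2\le(1-\delta)H[y-e]+\tfrac14\|Hy\|^2+3\|\xi\|^2.$$

Hence

$$V_{k+1}\le(1-\delta)V_k-\tfrac14\|Hy_k\|^2+3\|\xi_k\|^2.$$

From (A.1) and the definition of $\xi_k$ we obtain

$$200\|d_{k+1}\|^2\le\tfrac14\|Hy_k\|^2+\|\xi_k\|^2,\qquad\|\xi_k\|^2\le5\big(\|d_k\|^2+\|d_{k-1}\|^2\big).$$

Put $W_k=V_k+200\|d_k\|^2+40\|d_{k-1}\|^2$. Since $\delta\le\frac12$, the last three inequalities give

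$$W_{k+1}\le(1-\delta)V_k+60\|d_k\|^2+20\|d_{k-1}\|^2\le(1-\delta)W_k.$$

Finally, $W_0=H[u^*]+\delta^2\|u^*\|^2\le2H[u^*]$ and $H[u_k-u^*]=H[e_k-d_k]\le2W_k$. Thus

$$\|u_k-u^*\|_S^2\le4\exp(-\delta k)\,\|u^*\|_S^2.$$

For $k\ge19/\sqrt g$ the factor is at most $4\exp(-9.5)<\beta^2$. □
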